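\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ball}{Ball}

\title{A Dynamic $(1+\eps)$-Approximation for Metric Optimal Transport with Near-Linear Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Metric Optimal Transport with Near-Linear Update Time}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a general metric space, even estimating the optimal transport cost between two datasets of $n$ points takes quadratic time. Xu and Ding asked whether a transport plan can be updated much faster when the data change. Their simplex method spends $O(n)$ expected time per pivot, but comes with no bound on the number of pivots. We prove that, for every metric cost given by a distance oracle, an explicit $(1+\eps)$-approximate plan can be maintained deterministically in $O(\eps^{-5}n\log^{O(1)}n)$ \emph{worst-case} time per update. An update is either the insertion or deletion of a point in one of two uniformly weighted datasets, whose sizes may differ, or the transfer of one unit between points with integer weights. The spread and the total weight may be as large as $2^{\mathrm{poly}(n)}$. For fixed $\eps$ the bound is optimal up to logarithmic factors. Under the OMv conjecture, truly subquadratic update time is impossible for the exact cost, and for approximation schemes when the cost is the $p$-th power of a metric with $p>1$. The main step is a sparsification theorem: after $r$ updates, a near-optimal flow lies in a graph with $\tO(\eps^{-3}nr)$ edges that can be read off from earlier solutions.
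\end{abstract}

\section{Introduction}

Given two weighted point sets $A$ and $B$, the discrete \emph{optimal transport (OT)} problem asks for the cheapest way to move the mass of $A$ onto $B$~\cite{PC19}. When a unit of mass pays the distance that it travels, the optimum is the 1-Wasserstein distance, or earth mover's distance. Xu and Ding~\cite{XD23} studied the problem of updating a transport plan while the input changes. Two of the scenarios that motivate it are the following.
\begin{itemize}
\item \textbf{Evolving Datasets.} OT is used to compare datasets~\cite{AF20}. Records arrive and leave one at a time, the two datasets rarely have the same size, and the ground metric is usually high-dimensional.
\item \textbf{Sliding Windows.} To detect change in a time series, one compares the empirical distributions of two windows. Consecutive instances differ in a constant number of points.
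\end{itemize}

Let $n$ be the number of points. The method of~\cite{XD23} handles an update in expected time $O(sn)$, where $s$ is the number of simplex pivots. This is close to linear when $s$ is small, but $s$ is not bounded there. So the question remained whether near-linear update time can be \emph{guaranteed}.

We show that it can, for every metric cost and with relative error $\eps$. Our algorithm is deterministic and outputs a feasible plan after each update in worst-case time $\tO(\eps^{-5}n)$, where $\tO$ hides powers of $\log n$ (Theorem~\ref{thm:main}). It applies to uniformly weighted datasets of arbitrary and changing sizes. It also applies to integer weights, where moving $s$ units takes time $\tO(\eps^{-5}sn)$. It needs a distance oracle, and a bound of $2^{\mathrm{poly}(n)}$ on the spread and the total weight.

The method of~\cite{XD23} is exact and allows arbitrary costs and real weights, so our theorem does not contain it. However, under the OMv conjecture, both approximation and a restriction on the cost are necessary for truly subquadratic update time (Theorem~\ref{thm:lower}). We leave arbitrary real weights open.

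\subsection{Related Works}

\textbf{Exact Solutions.} Static OT can be solved by the network simplex method~\cite{Orl97,Tar97}, and in time $n^{2+o(1)}$ for polynomially bounded integer data~\cite{CKL22}. With unit weights, moving one point can be handled by one shortest augmenting path, in time $O(n^2)$.

\textbf{Approximate Algorithms.} Metric OT is a transshipment problem, which has a near-linear time approximation scheme in the number of edges~\cite{She17,ASZ20,Li20,RGH22,Fox23}. On a complete graph this gives time $\tO(\eps^{-2}n^2)$. In a general metric, $\Omega(n^2)$ time is necessary for any constant ratio~\cite{BCIS05}. Subquadratic static algorithms are known for additive error~\cite{BR23} and for Euclidean space~\cite{BCJW25}. Practical solvers often restrict the problem to a sparse set of candidate edges~\cite{GS14,Sch16}, as we do.

\textbf{Dynamic Approximations.} For equally large point sets in low-dimensional Euclidean space, Goranci et al.~\cite{GKP25} maintain an $O(1/\eta)$-approximate matching in time $O(n^\eta)$ per update. In high dimensions, dynamic tree embeddings give ratio $O_\eta(\log n)$ in time $\tO(n^\eta)$~\cite{GJK25}. In a general metric one can maintain a spanner and solve transshipment on it from scratch, which gives ratio $2k-1+\eps$ in time $\tO(\eps^{-2}n^{1+1/k})$. Periodic recomputation gives a small additive error, but no relative guarantee, because one update can remove almost all of the cost. We know of no earlier algorithm for general metrics with ratio below $3$ and truly subquadratic update time.

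\subsection{Overview of Our Algorithm}

The algorithm rests on two ideas.

\textbf{First, partial solutions are rebuilt on a geometric schedule.} Level $j$ is rebuilt every $2^j$ updates, as in classical dynamization~\cite{BS80,OvL81}. It may leave $O(2^j)$ units of mass unrouted, so it need not pay for expensive mass that could soon disappear. Level $0$ routes everything. It then suffices to build level $j$ from the levels above it in time about $n2^j$.

\textbf{Second, the older solutions determine a sparse graph that contains a near-optimal new one.} We make the metric slightly concave, so that one long move is strictly cheaper than two consecutive moves. An optimal flow can then have a long arc only near a recent update, or near a place where an older solution is expensive or incomplete. This leaves short lists of candidate edges. For datasets of unequal sizes the net demands can be as small as $1/n$, and this step needs an arithmetic argument. We then keep only the nearest entries of each list. The discarded edges lie in a few crowded balls, and each of the $O(2^j)$ units of rerouted mass needs at most one detour per ball. This last argument is adapted from additive spanners~\cite{ACIM99,BCE05}.

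Section~\ref{sec:pre} defines the model and collects the tools. Section~\ref{sec:ds} presents the data structure and the sparsification theorem. Section~\ref{sec:dyn} gives the dynamic algorithm, and Section~\ref{sec:lb} the lower bounds. The appendices contain the deferred proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Optimal Transport}\label{sec:ot}

Let $(\X,d)$ be a metric space with closed balls $\Ball(u,\rho)$. All vectors on $\X$ have finite support, and $b(C)=\sum_{u\in C}b(u)$. A \emph{flow} $X$ assigns positive values to finitely many ordered pairs, called its \emph{arcs}. Put
\[
\partial X(u)=\sum_v (X_{uv}-X_{vu}),\qquad \cost(X)=\sum_{u,v}X_{uv}\,d(u,v).
\]
For $b$ with $b(\X)=0$ and $\lambda\in(0,\infty]$, define
\[
\cost_\lambda(X;b)=\cost(X)+\lambda\|b-\partial X\|_1,\qquad \W_\lambda(b)=\min_X\cost_\lambda(X;b).
\]
The case $\lambda=\infty$ enforces $\partial X=b$. We write $\W=\W_\infty$ and $\gap(X)=\cost(X)-\W(\partial X)$.

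Graphs are undirected, with edge lengths $d$. Minimizing $\cost_\lambda$ over flows in a graph $G$ is a transshipment problem: if $\lambda<\infty$, add a hub joined to every vertex by an edge of length $\lambda$. When all arcs are allowed, shortcutting flow paths shows that some minimizer has arcs only from $\{b>0\}$ to $\{b<0\}$. Hence $\W_\lambda(b)$ does not depend on the points outside $\supp b$, and $\W(\mu-\nu)$ is the OT cost between $\mu$ and $\nu$.

We use the standard \emph{flow decomposition}. Every flow $Z$ on a multigraph is a positive combination of simple cycles and simple paths. The paths lead from $\{\partial Z>0\}$ to $\{\partial Z<0\}$ and have total weight $\|\partial Z\|_1/2$. We write $\overline Y$ for the flow $Y$ with its arcs reversed.

\subsection{The Dynamic Models}\label{sec:model}

Fix $n\ge2$. The input after $t$ updates is described by a demand vector $b_t$, a counting vector $k_t$ and an auxiliary vector $\sigma_t$.
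\begin{itemize}
\item \textbf{Dataset Model.} There are multisets $A_t,B_t$ with $|A_t|+|B_t|\le n$. An update inserts or deletes one point of one multiset. Let $\mu_t,\nu_t$ be their uniform probability measures (zero for an empty multiset). Put
\[
b_t=\min(|A_t|,|B_t|)\,(\mu_t-\nu_t),\qquad \sigma_t=\mu_t+\nu_t,
\]
and let $k_t(u)$ be the total multiplicity of $u$ in $A_t$ and $B_t$.
\item \textbf{Weight Model.} The vector $b_t$ is integral, sums to zero and has at most $n$ nonzero entries. An update adds $1$ to one entry and subtracts $1$ from another. Put $k_t=\one_{\supp b_t}$ and $\sigma_t=0$.
\end{itemize}
An update \emph{touches} the one or two points that it names.

We count arithmetic operations and distance queries at unit cost. Distances may also be queried for deleted points. We assume that nonzero distances lie in $[1,\Phi]$ and that $\|b_t\|_1\le M$, for known bounds $\Phi,M\le2^{\mathrm{poly}(n)}$. In both models a nonzero entry of $b_t$ has absolute value at least $1/n$, so $b_t\neq0$ implies $\W(b_t)\ge1/n$.

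\begin{lemma}\label{lem:model}
In both models the following hold.
\begin{enumerate}
\item[(a)] $\supp b_t\subseteq\supp k_t$, $k_t(\X)\le n$, $\sigma_t(\X)\le2$ and $\|b_{t+1}-b_t\|_1\le4$.
\item[(b)] If no update in $(t,t']$ touches $u$, then $k_{t'}(u)=k_t(u)$ and $|b_{t'}(u)-b_t(u)|\le2(t'-t)\sigma_t(u)$.
\item[(c)] Write $b=b_t$ and $k=k_t$. Suppose that $k(C),k(C')\ge1$ and
\[
k(C)\,|b(C')|+k(C')\,|b(C)|<1.
\]
Then there are a positive integer $q\le\min(k(C),k(C'))$ and a vector $b^\circ$ such that $qb^\circ$ is integral, $b^\circ(C)=b^\circ(C')=0$, and either $b\le b^\circ$ everywhere or $b\ge b^\circ$ everywhere.
\end{enumerate}
\end{lemma}

\subsection{Transshipment, Spanners and Covers}

We use two published deterministic algorithms, for graphs with $O(n)$ vertices, $m$ edges and positive real lengths.
\begin{itemize}
\item \textbf{Transshipment} (Fox~\cite{Fox23}). If the graph is connected, any real demands that sum to zero can be routed exactly, at cost within $1+\delta$ of optimal, in time $O(\delta^{-2}m\log^{O(1)}n)$.
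\item \textbf{Spanners} (Roditty, Thorup and Zwick~\cite{RTZ05}). A subgraph with $O(n\log n)$ edges that stretches distances by at most $\kappa=O(\log n)$ can be found in time $\tO(m)$.
\end{itemize}
A graph $H$ on $V\subseteq\X$ is a \emph{spanner of $V$} if $d_H\le\kappa d$ on $V$. The next two lemmas follow from standard techniques, namely dynamic trees~\cite{ST83} and ball growing~\cite{AP90}. Appendix~\ref{app:basic} proves them and Lemma~\ref{lem:model}.

\begin{lemma}\label{lem:forest}
A flow with $m$ arcs on $O(n)$ points can be turned in time $\tO(m+n)$ into a flow supported on a forest, and then into a flow with $O(n)$ arcs that all lead from $\{\partial X>0\}$ to $\{\partial X<0\}$. Neither step changes $\partial X$ or increases the cost.
\end{lemma}

\begin{lemma}\label{lem:cover}
There is a number $\beta=O(\log^2n)$ with $\beta\ge2\kappa$ and the following property. Let $H$ be a spanner of $V$ with $|V|\le17n$, let $\rho>0$, and let $k,m\ge0$ be vectors on $V$. In time $\tO(|H|+n)$ one can find subsets $C\subseteq V$, called clusters, with distinct centers $z_C$, such that:
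\begin{enumerate}
\item[(a)] for every $u\in V$, some cluster contains $\Ball(u,2\rho)\cap V$;
\item[(b)] $d_H(u,z_C)\le\beta\rho$ for all $u\in C$;
\item[(c)] $\sum_Ck(C)\le6k(V)$ and $\sum_Cm(C)\le6m(V)$.
\end{enumerate}
\end{lemma}

\section{The Snapshot Hierarchy}\label{sec:ds}

Fix $\eps\in(0,1]$. Let $L=\lceil\log_2n\rceil$, and for $0\le j\le L$ put
\[
r_j=2^j,\quad \delta=\frac{\eps}{400L(L+1)},\quad \theta=\frac\delta{20},\quad \Gamma=\frac{5000\beta}{\delta^2},\quad R_j=\Bigl\lceil\frac{576(\kappa+1)L\Gamma}{\delta}\Bigr\rceil r_j .
\]
Thus $\delta L\le1/800$ and $R_j=\tO(\eps^{-3}r_j)$.

\subsection{The Overall Structure}

A \emph{snapshot} of level $j$ refers to a time $t_j$ and is never modified once it is built. If $j<L$, it has a parent of level $j+1$ with $0\le t_j-t_{j+1}<2r_{j+1}$. We index a snapshot and its ancestors by their levels. Summing gives
\begin{equation}\label{eq:age}
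t_j-t_i<4r_i\qquad(j\le i).
\end{equation}
A snapshot has the following attributes.
\begin{itemize}
\item \textbf{Points.} $U_L=\supp k_{t_L}$. For $j<L$, $U_j$ is the set of points touched in $(t_{j+1},t_j]$. The set $V_j=U_j\cup\dots\cup U_L$ contains $\supp k_{t_j}$.
\item \textbf{Terminal lists.} Each $u\in V_j$ owns a list of all points of $U_j$, sorted by distance from $u$.
\item \textbf{Spanner.} $H_j$ is the union of $H_{j+1}$ (empty if $j=L$) and the sparse subgraph of stretch $\kappa$ computed from the edge set $V_j\times U_j$.
\item \textbf{Flow.} $X_j$ is a flow on $V_j$ supported on a forest. At level $0$ it satisfies $\partial X_0=b_{t_0}$. At level $j\ge1$ it comes with a multiplier $\lambda_j\in(0,\infty)$ such that
\begin{equation}\label{eq:inv}
\cost_{\lambda_j}(X_j;b_{t_j})\le20\lambda_jr_j .
\end{equation}
\item \textbf{Cluster lists} (for $j\ge1$). Put $\rho_j=\delta\lambda_j/\beta$, and give each $u\in V_j$ the \emph{load}
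\begin{equation}\label{eq:load}
m_j(u)=\frac1{\rho_j}\sum_{e\ni u}(X_j)_e\,d(e)+|b_{t_j}(u)-\partial X_j(u)|+8r_j\sigma_{t_j}(u).
\end{equation}
Apply Lemma~\ref{lem:cover} to $H_j,\rho_j,k_{t_j},m_j$. For each cluster $C$, the center $z_C$ owns the list of all centers $z_{C'}$ with
\begin{equation}\label{eq:list}
k_{t_j}(C)\,m_j(C')\ge\theta,
\end{equation}
sorted by distance from $z_C$.
\end{itemize}

The following observation shows in particular that $H_j$ is a spanner of $V_j$.
\begin{quote}
$(*)$ Let $u,v\in V_j$, and let $h\ge j$ be the least level such that $U_h$ contains one of them. Then both lie in $V_h$, so one appears in the level-$h$ terminal list of the other.
\end{quote}

\subsection{The Update Operation: Build}

Algorithm~\ref{alg:build} builds a snapshot. It searches for a flow in the \emph{candidate graph} $G_j$ on $V_j$. This graph consists of $H_j$, the support of $X_{j+1}$ (if $j<L$), and the edges from the owner of a list to
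\begin{itemize}
\item its first $R_j$ entries, for each terminal list of a level $i\ge j$;
\item its first $R_jk_{t_i}(C)$ entries, for the list of each cluster $C$ of a level $i>j$.
\end{itemize}
Shorter lists are taken in full.

Let $X(\lambda)$ be the flow in $G_j$ that Fox's algorithm returns for the objective $\cost_\lambda(\cdot\,;b_{t_j})$ and accuracy $1+\delta$. Let $F(\lambda)=\cost_\lambda(X(\lambda);b_{t_j})$. A finite $\lambda$ \emph{passes} if $F(\lambda)\le20\lambda r_j$.

\begin{algorithm}[htbp]
\caption{Build a snapshot of level $j$}\label{alg:build}
\begin{algorithmic}[1]
\Require The input at time $t_j$, and the parent snapshot if $j<L$
\State Compute $U_j$, $V_j$, $H_j$, the terminal lists and $G_j$.
\If{$j=0$}
\State $\lambda_0\gets\infty$.
\Else
\State Consider the values $\lambda=2^h/(nr_j)$ for $h=0,1,\dots,\lceil\log_2(n\kappa\Phi M)\rceil$.
\State By bisection, find a passing value $\lambda_j$ such that $h=0$ or $\lambda_j/2$ does not pass.
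\EndIf
\State Obtain $X_j$ by reducing $X(\lambda_j)$ to a forest (Lemma~\ref{lem:forest}).
\State If $j\ge1$, compute the loads, the clusters and the cluster lists.
\end{algorithmic}
\end{algorithm}

The largest value passes, because routing $b_{t_j}$ in $H_j$ costs at most $\kappa\Phi M$. If the smallest value does not pass, bisection maintains a failing lower end and a passing upper end, so no monotonicity is needed. It makes $O(\log n)$ calls, and its result satisfies~\eqref{eq:inv}.

\begin{lemma}\label{lem:size}
We have $|U_j|\le8r_j$ and $|V_j|\le17n$. For $j\ge1$,
\begin{equation}\label{eq:total}
16r_j+\sum_Cm_j(C)/\theta\le\Gamma r_j .
\end{equation}
Algorithm~\ref{alg:build} takes time $\tO(\min(\eps^{-5}nr_j,\ \eps^{-2}n^2))$.
\end{lemma}

\begin{proof}
We have $|U_L|\le n\le r_L$, and $|U_j|\le2(t_j-t_{j+1})\le8r_j$ for $j<L$. By~\eqref{eq:age}, $|V_j|\le n+8r_L\le17n$. By~\eqref{eq:inv} and~\eqref{eq:load},
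\[
m_j(V_j)\le\frac{2\beta}{\delta}\cdot20r_j+16r_j\le\frac{41\beta r_j}\delta .
\]
Lemma~\ref{lem:cover}(c) gives $\sum_Cm_j(C)/\theta\le4920\beta r_j/\delta^2$, which implies~\eqref{eq:total}.

By~\eqref{eq:list} and~\eqref{eq:total}, the list of $C$ has at most $k_{t_j}(C)\Gamma r_j$ entries. Once the clusters are sorted by load, these entries form an interval. So all cluster lists are built in time $\tO(n\Gamma r_j)$. The terminal lists and the spanner take time $\tO(nr_j)$. The graph $G_j$ has $\tO(nR_j)$ edges by Lemma~\ref{lem:cover}(c), and each transshipment call takes time $\tO(\eps^{-2}|G_j|)$. This proves the first time bound. The second holds because a snapshot has $O(n)$ lists of length $O(n)$. \qed
\end{proof}

\subsection{The Sparsification Theorem}

Fix a snapshot of level $j$ and write $b=b_{t_j}$. Let $\Lambda=\max_{i>j}\lambda_ir_i$. For $j=L$, read $\Lambda$ and $\gap(X_{L+1})$ as $0$.

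\begin{theorem}\label{thm:sparse}
Suppose that $\lambda=\infty$ or $\W_\lambda(b)\le20\lambda r_j$. Then $G_j$ carries a flow $X$ with
\[
\cost_\lambda(X;b)\le(1+\delta L)(1+8\delta)\,\W_\lambda(b)+\gap(X_{j+1})+\delta\Lambda .
\]
\end{theorem}

The coefficient of $\gap(X_{j+1})$ is $1$, so errors will only add up over the levels. The proof uses the metric
\[
d'=d+\delta\sum_{i>j}\min(d,\rho_i),\qquad d\le d'\le(1+\delta L)d\le2d .
\]
Let $X^*$ minimize $\sum_eX_ed'(e)+\lambda\|b-\partial X\|_1$ over all flows on $V_j$. As in Section~\ref{sec:ot}, we choose it so that all its arcs join points of $\supp b$. Then
\begin{equation}\label{eq:star}
\cost_\lambda(X^*;b)\le(1+\delta L)\,\W_\lambda(b).
\end{equation}
The next lemma locates the long arcs of $X^*$, and the one after it removes arcs that are missing from a graph. They are proved in Appendices~\ref{app:long} and~\ref{app:detour}.

\begin{lemma}\label{lem:long}
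Let $i>j$, and let $(u,v)$ be an arc of $X^*$ with $d(u,v)>2\rho_i$. Put $D_u=\Ball(u,2\rho_i)\cap V_j$ and $D_v=\Ball(v,2\rho_i)\cap V_j$. If neither set meets $U_j\cup\dots\cup U_{i-1}$, then both lie in $V_i$, and
\[
k_{t_i}(D_u)\,m_i(D_v)\ge\theta\quad\text{or}\quad k_{t_i}(D_v)\,m_i(D_u)\ge\theta .
\]
\end{lemma}

\begin{lemma}\label{lem:detour}
Let $X'$ and $Y$ be flows on $V$, and let $G$ contain a spanner of $V$ and the support of $Y$. Let $\mathcal B$ be a family of sets whose diameters sum to at most $\Delta$. Suppose that each arc of $X'$ outside $G$ has both ends in one member of $\mathcal B$. Then $G$ carries a flow $X$ with $\partial X=\partial X'$ and
\[
\cost(X)\le\cost(X')+\gap(Y)+\tfrac12(\kappa+1)\,\Delta\,\|\partial X'-\partial Y\|_1 .
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:sparse}]
The graph $G_L$ is complete, so assume $j<L$. Put $\ell_i=\Lambda/r_i$ for $i>j$. Then $\ell_i\ge\lambda_i$ and $\ell_{i+1}=\ell_i/2$. The \emph{rank} of an arc $(u,v)$ of $X^*$ is the largest $i\in\{j+1,\dots,L\}$ with $d(u,v)\le\ell_i$, or $j+1$ if there is none. An \emph{$i$-pair} consists of the owner and an entry of a list that is either a terminal list of a level in $[j,i]$ or a cluster list of level $i$.

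\emph{Step 1: moving the arcs onto the lists.} Let $(u,v)$ have rank $i$ and length $x$. We claim that there is an $i$-pair $\{u',v'\}$ with
\[
d_{H_j}(u,u')\le2\delta x,\qquad d_{H_j}(v,v')\le2\delta x .
\]
If $i=L$, then $\{u,v\}$ is itself an $L$-pair by $(*)$. Otherwise $x>\ell_{i+1}\ge\lambda_i/2$, so $x>2\rho_i$ and $\beta\rho_i=\delta\lambda_i\le2\delta x$.

Suppose that $D_u$ contains a point $u'\in U_j\cup\dots\cup U_{i-1}$. Then $\{u',v\}$ is an $i$-pair by $(*)$, and $d_{H_j}(u,u')\le2\kappa\rho_i\le\beta\rho_i$. The case of $D_v$ is symmetric. In the remaining case Lemma~\ref{lem:long} applies. Take clusters of level $i$ that contain $D_u$ and $D_v$. They satisfy~\eqref{eq:list} in one of the two orders, so their centers form an $i$-pair. Lemma~\ref{lem:cover}(b) and $H_i\subseteq H_j$ complete the proof of the claim.

Reroute the flow of $(u,v)$ through $H_j$ to $u'$, then directly to $v'$, and then through $H_j$ to $v$. We have $d(u',v')\le(1+4\delta)x$, so the new route has length at most $(1+8\delta)x$. Doing this for every arc gives a flow $X'$ with $\partial X'=\partial X^*$ and $\cost(X')\le(1+8\delta)\cost(X^*)$.

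\emph{Step 2: covering the missing arcs.} By Lemma~\ref{lem:size} and $R_j\ge\Gamma r_{j+1}$, every $(j+1)$-pair is an edge of $G_j$. So an arc of $X'$ outside $G_j$ comes from an arc of some rank $i\ge j+2$, and it is an $i$-pair of length at most $2\ell_i$.

Define a measure $\pi_i$ by placing weight $1$ on each point of $U_j\cup\dots\cup U_i$, and further weight $m_i(C')/\theta$ on the center of each cluster $C'$ of level $i$. Its total is at most $\Gamma r_i$ by Lemma~\ref{lem:size}. An entry of a relevant terminal list has weight at least $1$. An entry of the list of $C$ has weight at least $1/k_{t_i}(C)$. The lists are sorted by distance, so the owner $o$ of a missing $i$-pair satisfies
\[
\pi_i(\Ball(o,2\ell_i))\ge R_j .
\]
Among these owners choose a maximal set with pairwise distances greater than $4\ell_i$. Their balls of radius $2\ell_i$ are disjoint, so at most $\Gamma r_i/R_j$ are chosen. Each missing $i$-pair lies in the ball of radius $6\ell_i$ around a chosen owner. Over all $i$, the diameters of these larger balls sum to at most
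\[
\sum_{i>j}12\ell_i\cdot\frac{\Gamma r_i}{R_j}\le\frac{12L\Gamma\Lambda}{R_j}=:\Delta .
\]

\emph{Step 3: removing them.} By~\eqref{eq:star} and the hypothesis, $\|\partial X'-b\|_1\le40r_j$. By Lemma~\ref{lem:model}(a), $\|b-b_{t_{j+1}}\|_1\le16r_j$. By~\eqref{eq:inv}, $\|b_{t_{j+1}}-\partial X_{j+1}\|_1\le40r_j$. Apply Lemma~\ref{lem:detour} with $Y=X_{j+1}$. Its last term is at most $48(\kappa+1)r_j\Delta\le\delta\Lambda$, by the choice of $R_j$. Together with Step 1 and~\eqref{eq:star}, this proves the theorem. \qed
\end{proof}

\section{Our Dynamic Optimal Transport Method}\label{sec:dyn}

\subsection{Dynamic Operations}

\begin{itemize}
\item \textbf{Initialization.} Build snapshots of levels $L,\dots,0$ for time $0$.
\item \textbf{Update.} After update $t$, for each $j$ such that $r_j$ divides $t$, copy the input and start Algorithm~\ref{alg:build} with $t_j=t$. If $j<L$, the parent is the latest completed snapshot of level $j+1$. Spread the work evenly over the updates $t,\dots,t+r_j-1$. In particular, level $0$ finishes at once.
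\item \textbf{Query.} Turn $X_0$ into a plan by Lemma~\ref{lem:forest}. In the dataset model, divide it by $\min(|A_t|,|B_t|)$ and leave the mass $\min(\mu_t,\nu_t)$ in place.
\end{itemize}
At time $t$, the latest completed snapshot of level $j+1$ refers to a time later than $t-2r_{j+1}$, as required of a parent. We keep only the running and the latest completed snapshot of each level, together with their ancestors. These are $O(L^2)$ snapshots.

For integer weights, the operations of~\cite{XD23} reduce to the weight model. Transferring $s$ units, or moving a point of weight $s$, is a sequence of $s$ updates. Inserting or deleting a point of weight zero needs no work.

\subsection{The Details for the Approximation Ratio}

A snapshot is built without knowing the optimum at the times when it will be used. The next lemma shows that its error is small relative to each such optimum.

\begin{lemma}\label{lem:ratio}
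Let $K=\W(b_t)>0$. The level-$0$ snapshot of time $t$ and its ancestors satisfy
\[
\lambda_jr_j\le2K\quad(j\ge1),\qquad \gap(X_j)\le400\,\delta L\,(L-j+1)\,K\quad(j\ge0).
\]
\end{lemma}

\begin{proof}
We use induction on $j$ from $L$ down to $0$. Write $b=b_{t_j}$. The induction hypothesis gives $\Lambda\le2K$ and $\gap(X_{j+1})\le K$. So for every $\lambda$ to which Theorem~\ref{thm:sparse} applies,
\begin{equation}\label{eq:F}
F(\lambda)\le(1+11\delta L)\,\W_\lambda(b)+\gap(X_{j+1})+4\delta K .
\end{equation}
Here we included the solver's factor $1+\delta$ and used $\delta L\le1/800$.

Let $j\ge1$. An optimal flow for $b_t$, with~\eqref{eq:age} and Lemma~\ref{lem:model}(a), shows that
\begin{equation}\label{eq:W}
\W_\lambda(b)\le K+16\lambda r_j .
\end{equation}
If $\lambda r_j\ge K$, then $\W_\lambda(b)\le17\lambda r_j$. Hence~\eqref{eq:F} holds and gives $F(\lambda)\le20\lambda r_j$, so $\lambda$ passes. By the choice of $\lambda_j$, either $\lambda_jr_j=1/n\le K$ or $\lambda_jr_j/2<K$. This proves the first claim.

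Since $\lambda_j$ passes, $\W_{\lambda_j}(b)\le F(\lambda_j)\le20\lambda_jr_j$. So~\eqref{eq:F} holds for $\lambda_j$, and $\W_{\lambda_j}(b)\le33K$ by~\eqref{eq:W}. Both statements also hold for $j=0$, where $\lambda_0=\infty$ and $\W_{\lambda_0}(b)=K$.

Replacing $X_j$ by an optimal flow for $\partial X_j$ lowers $\cost_{\lambda_j}$ by $\gap(X_j)$. Therefore
\[
\gap(X_j)\le F(\lambda_j)-\W_{\lambda_j}(b)\le\gap(X_{j+1})+363\,\delta LK+4\delta K,
\]
which proves the second claim. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$. In both models of Section~\ref{sec:model}, a deterministic algorithm outputs after every update a transport plan with $O(n)$ nonzero entries and cost at most $1+\eps$ times the optimum. (In the dataset model, a plan is output whenever both datasets are nonempty.) The worst-case update time is $O(\eps^{-5}n\log^{O(1)}n)$. The initialization time and the space are $O(\eps^{-2}n^2\log^{O(1)}n)$.
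\end{theorem}

\begin{proof}
If $b_t=0$, no mass has to move. Otherwise $\partial X_0=b_t$, and Lemma~\ref{lem:ratio} gives $\cost(X_0)\le(1+\eps)\W(b_t)$. By Lemma~\ref{lem:size}, each of the $L+1$ levels does $\tO(\eps^{-5}n)$ work per update. The same lemma bounds the time, and hence the space, used for each snapshot by $\tO(\eps^{-2}n^2)$. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Starting from empty datasets, $n$ insertions create any static instance. So the bound of B\u{a}doiu et al.~\cite{BCIS05} forces amortized update time $\Omega(n)$ for every constant ratio, even if only the cost is reported. For fixed $\eps$, Theorem~\ref{thm:main} is therefore optimal up to logarithmic factors.

For the other restrictions we use the following result of Henzinger et al.~\cite{HKNS15}. Let an $N\times N$ Boolean matrix $Q$ be preprocessed in polynomial time, and let $N$ pairs of sets $I,J\subseteq[N]$ arrive online. Under the Online Matrix--Vector (OMv) conjecture, no algorithm with error probability at most $1/3$ can decide for each pair whether $Q[I,J]$ contains a $1$ in total time $O(N^{3-\eta})$, for any constant $\eta>0$. Some hinted variants of this conjecture were recently refuted~\cite{AV26}, but we use only the original one. The reductions below follow those of~\cite{HKNS15} for matchings and shortest paths.

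\begin{theorem}\label{thm:lower}
Assume the OMv conjecture, and let $\eta>0$ be a constant. In the dataset model, no algorithm with polynomial initialization time and amortized update time $O(n^{2-\eta})$ maintains
\begin{enumerate}
\item[(a)] the OT cost for $d$ within a factor $1+1/n$; or
\item[(b)] for a fixed $p>1$, the OT cost for $d^p$ within a factor smaller than $\min(1+2^p,5)/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each pair $(I,J)$ we insert new points $a$ into $A$ and $z$ into $B$, read the cost, and delete them again. Then $|A|=|B|=O(N)$ at each reading, so the OT cost is the cost of a cheapest perfect matching divided by $|A|$. All distances between distinct points are $2$ unless stated otherwise.

(a) Put $x_i',y_j'$ in $A$ and $x_i,y_j$ in $B$, for $i,j\in[N]$. The pairs at distance $1$ are $x_i'x_i$ and $y_j'y_j$, together with $x_i'y_j$ for $Q_{ij}=1$, $ax_i$ for $i\in I$, and $y_j'z$ for $j\in J$. An augmenting path of such pairs for the matching $\{x_i'x_i,y_j'y_j\}$ must have the form $a,x_i,x_i',y_j,y_j',z$. So the matching cost is $2N+1$ if $Q[I,J]$ contains a $1$, and at least $2N+2$ otherwise. With $n=4N+2$, the ratio of these values is $1+2/n$.

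(b) Put each $x_i$ and $y_j$ in both datasets. The pairs at distance $1$ are $x_iy_j$ for $Q_{ij}=1$, $ax_i$ for $i\in I$, and $y_jz$ for $j\in J$. Let $d(a,z)=3$. This is a metric, because no point is at distance $1$ from both $a$ and $z$. The matching cost is the length of a shortest path from $a$ to $z$ under $d^p$. It is $3$ if $Q[I,J]$ contains a $1$. Otherwise a path of unit steps has at least $5$ steps by parity, and every other path costs at least $1+2^p$. \qed
\end{proof}

\section{Conclusion and Future Work}

For metric costs, and for uniform weights or unit changes of integer weights, a $(1+\eps)$-approximate transport plan can be maintained in nearly the time needed to read the distances of one new point. We did not optimize the constants or implement the algorithm. The exponent of $1/\eps$ and the quadratic space are natural targets for improvement.

The main remaining question is whether arbitrarily large weights can be moved in near-linear time. This would have a strong consequence. In the proof of Theorem~\ref{thm:lower}(a), give $a$ and $z$ weight $N$ each and all other points weight $1$. The optimum becomes $4N$ minus the size of a maximum matching in $Q[I,J]$. Such an algorithm would therefore estimate matchings in induced subgraphs within $4\eps N$ in near-linear time, which is a central task in fully dynamic approximate matching~\cite{BKS23,Liu24}.

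\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:basic}

\begin{proof}[of Lemma~\ref{lem:model}]
In the weight model, (a) and (b) are immediate. In (c) the integers $b(C)$ and $b(C')$ must vanish, and we take $q=1$ and $b^\circ=b$. Now consider the dataset model. Write $g=\min(|A|,|B|)$, and mark quantities at the later time with a prime.

(a) Only the last inequality needs proof. Say that the update changes $A$. Then $\|\mu'-\mu\|_1\le2/\max(|A|,|A'|)$, so
\[
\|g'\mu'-g\mu\|_1\le|g'-g|+\min(g,g')\|\mu'-\mu\|_1\le3 .
\]
Also $\|g'\nu-g\nu\|_1\le1$.

(b) Let $\tau=t'-t$. The multiplicities of $u$ do not change. If $u\in A$, then both $A$ and $A'$ are nonempty, and $g'\le|A'|$ gives
\[
\Bigl|\frac g{|A|}-\frac{g'}{|A'|}\Bigr|\le\frac{|g-g'|}{|A|}+\frac{g'\,\bigl||A|-|A'|\bigr|}{|A|\,|A'|}\le\frac{2\tau}{|A|}.
\]
So the contribution of $A$ to $b(u)$ changes by at most $2\tau\mu(u)$. The same holds for $B$.

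(c) If $b=0$, take $q=1$ and $b^\circ=0$. Otherwise assume by symmetry that $|A|\le|B|$. Then $b=\one_A-\gamma\one_B$, where $\one_A,\one_B$ are the multiplicity vectors and $\gamma=|A|/|B|$. We have $\one_B(C)\ge1$, since otherwise $b(C)=k(C)\ge1$. Likewise $\one_B(C')\ge1$. The integer
\[
\one_A(C)\one_B(C')-\one_A(C')\one_B(C)=b(C)\one_B(C')-b(C')\one_B(C)
\]
has absolute value less than $1$, so it is zero. Hence the ratios $\one_A(C)/\one_B(C)$ and $\one_A(C')/\one_B(C')$ have a common value $\gamma^\circ$. Its denominator $q$ in lowest terms divides both $\one_B(C)$ and $\one_B(C')$. Take $b^\circ=\one_A-\gamma^\circ\one_B$. Then $b-b^\circ=(\gamma^\circ-\gamma)\one_B$ has constant sign. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:forest}]
Insert the arcs one at a time into a forest. When an arc closes an undirected cycle, push flow around the cycle in a direction that does not increase the cost. Lengths are positive, so some arc loses flow. Stop when an arc becomes empty, and remove it. With dynamic trees~\cite{ST83} this takes total time $\tO(m+n)$.

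For the second step, process the directed forest in topological order. Each arc carries a sequence of pieces, and a piece records an origin and an amount. At a vertex, concatenate the incoming sequences and its own supply. Then split off its own demand and the amounts of its outgoing arcs. Each split creates at most one new piece, so there are $O(n)$ pieces. With balanced trees each operation takes time $O(\log n)$. Finally send each piece directly to its destination. By the triangle inequality the cost does not increase. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:cover}]
Let $\omega$ be the sum of the vectors $k$, $m$ and $\deg_H+1$, each normalized to total $1$ (omit a vector that is zero). Then $\omega(V)\le3$, and $\omega(v)\ge|V|^{-2}$ for every $v$.

While vertices remain, choose one, $z$. Let $S_h$ be the ball of radius $4\kappa\rho h$ around $z$ in the subgraph of $H$ induced by the remaining vertices. Find the least $h\ge0$ with $\omega(S_{h+1})\le2\omega(S_h)$. Output the cluster $S_{h+1}$ with center $z$, and delete $S_h$.

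We have $h=O(\log n)$, which gives (b). The deleted sets are disjoint, so the clusters have total weight at most $6$. This gives (c). It also bounds their total degree, and hence the time of the Dijkstra searches.

For (a), let $S$ be the ball of radius $2\kappa\rho$ around $u$ in $H$. It contains $\Ball(u,2\rho)\cap V$, and any two of its vertices are joined inside $S$ by a path of length at most $4\kappa\rho$. In the first round that deletes a vertex of $S$, all of $S$ is still present. So $S$ lies in the cluster of that round. \qed
\end{proof}

\section{Locating the Long Arcs}\label{app:long}

\begin{proof}[of Lemma~\ref{lem:long}]
Write $\rho=\rho_i$, $Y=X_i$, $m_u=m_i(D_u)$, $m_v=m_i(D_v)$ and $k=k_{t_j}$. No point of $D_u\cup D_v$ is touched in $(t_i,t_j]$. So both sets lie in $V_i$, and $k=k_{t_i}$ on them. Suppose for a contradiction that
\begin{equation}\label{eq:small}
k(D_u)\,m_v<\theta\qquad\text{and}\qquad k(D_v)\,m_u<\theta .
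\end{equation}

\emph{Step 1: two nearly balanced sets.} Let $f=\rho^{-1}\sum_eY_ed(e)$, where the sum is over arcs with an end in $D_u$. By Lemma~\ref{lem:model}(b), \eqref{eq:age} and~\eqref{eq:load},
\[
f+\sum_{w\in D_u}|b(w)-\partial Y(w)|\le m_u .
\]
Choose $s$ uniformly in $[\rho,2\rho]$ and put $C=\Ball(u,s)\cap V_j$. An arc $e$ has exactly one end in $C$ with probability at most $d(e)/\rho$, and only if it has an end in $D_u$. So we can fix $s$ such that these arcs carry at most $f$ units of $Y$. The restriction $Y_C$ of $Y$ to the arcs inside $C$ then satisfies
\begin{equation}\label{eq:local}
\cost(Y_C)\le\rho m_u,\qquad\|b\one_C-\partial Y_C\|_1\le m_u .
\end{equation}
In particular $|b(C)|\le m_u$. In the same way we obtain $C'\subseteq D_v$ around $v$, with $|b(C')|\le m_v$.

Since $u,v\in\supp b$, we have $k(C),k(C')\ge1$. By~\eqref{eq:small} and $2\theta<1$, Lemma~\ref{lem:model}(c) provides $q$ and $b^\circ$. We may assume that $b\le b^\circ$. Otherwise negate $b$ and $b^\circ$, reverse all flows, and exchange $u$ with $v$ and $C$ with $C'$.

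\emph{Step 2: a short forest.} Since $b-b^\circ$ has constant sign and $b^\circ(C)=0$, we have $\|(b-b^\circ)\one_C\|_1=|b(C)|\le m_u$. By~\eqref{eq:local}, the vector $b^\circ\one_C-\partial Y_C$ has norm at most $2m_u$. It sums to zero and is supported on $C$, which has diameter at most $4\rho$. Therefore
\[
\W(b^\circ\one_C)\le\rho m_u+4\rho m_u=5\rho m_u .
\]
Let $Y^\circ$ be an optimal flow for $b^\circ\one_C$ that is supported on a forest in $C$. Its values are multiples of $1/q$. So the total length $y$ of the arcs of this forest satisfies
\begin{equation}\label{eq:thin}
y\le q\cost(Y^\circ)\le5\rho\,k(D_v)\,m_u<5\theta\rho=\delta\rho/4 .
\end{equation}

\emph{Step 3: improving $X^*$.} Decompose $Z=X^*+\overline{Y^\circ}$, keeping the arcs of the two summands distinct. Take a path or cycle that contains the arc $(u,v)$ of $X^*$. Follow it backwards from $u$ until it leaves $C$ or reaches the start of the path, and call the point reached $w$. One of the two happens, because $v\notin C$.

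Let $P$ be the part from $w$ to $v$, which ends with $(u,v)$. Let $x'$ and $y'$ be the total $d'$-lengths of its arcs from $X^*$ and from $\overline{Y^\circ}$. No arc is repeated, so $y'\le2y<\delta\rho/2$ by~\eqref{eq:thin}.

For a small $\xi>0$, modify $X^*$ as follows. Subtract $\xi$ on the arcs of $P$ that come from $X^*$, and add $\xi$ on the arcs of $Y^\circ$ whose reversals lie on $P$. This adds $\xi(\one_v-\one_w)$ to $\partial X^*$ and $\xi(y'-x')$ to the $d'$-cost. There are two cases.
\begin{itemize}
\item Suppose that $w\notin C$. Also add $\xi$ on $(w,v)$, unless $w=v$. This restores $\partial X^*$. Both $d(w,u)$ and $d(u,v)$ exceed $\rho$. So the summand $\delta\min(d,\rho)$ of $d'$ satisfies the triangle inequality on $w,u,v$ with slack at least $\delta\rho$. The other summands are metrics, and hence
\[
x'+y'\ge d'(w,u)+d'(u,v)\ge d'(w,v)+\delta\rho .
\]
The objective changes by $\xi(y'-x'+d'(w,v))\le\xi(2y'-\delta\rho)<0$.
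\item Suppose that $w\in C$ is the start of the path. Then $\partial Z(w)>0$, so $\partial X^*(w)>b^\circ(w)\ge b(w)$. In particular $\lambda<\infty$. For small $\xi$, the deviation $|b-\partial X^*|$ falls by $\xi$ at $w$ and grows by at most $\xi$ at $v$. So the penalty does not grow. The $d'$-cost falls, because $x'\ge d(u,v)>2\rho>y'$.
\end{itemize}
Both cases contradict the optimality of $X^*$. \qed
\end{proof}

\section{Removing the Missing Arcs}\label{app:detour}

\begin{proof}[of Lemma~\ref{lem:detour}]
Decompose $X'+\overline Y$, keeping the arcs of the two summands distinct. The paths have total weight $\|\partial X'-\partial Y\|_1/2$. Mark every cycle entirely.

Scan each path from its start. On meeting an arc $(u,v)$ outside $G$, choose a member of $\mathcal B$ that contains $u$ and $v$. Mark the segment from $u$ to the last point of the path in that member, and resume the scan there. No member is chosen twice on one path. So the distances between the ends of the marked segments of one path sum to at most $\Delta$.

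Let $X_{\rm m}\le X'$ and $Y_{\rm m}\le Y$ be the marked parts of the two flows, where $Y_{\rm m}$ has the orientation of $Y$. Let $S$ be the flow that sends the weight of each marked segment directly from its first point to its last. Then
\[
\partial X_{\rm m}-\partial Y_{\rm m}=\partial S,\qquad\cost(S)\le\tfrac12\Delta\,\|\partial X'-\partial Y\|_1 .
\]
The flow $Y-Y_{\rm m}+X_{\rm m}+\overline S$ routes $\partial Y$. So it costs at least $\cost(Y)-\gap(Y)$, that is,
\[
\cost(Y_{\rm m})-\cost(X_{\rm m})\le\gap(Y)+\cost(S).
\]
Let $S'$ route each arc of $S$ along a shortest path of the spanner, and put $X=X'-X_{\rm m}+Y_{\rm m}+S'$. All flow of $X'$ outside $G$ is marked, so $X$ lies in $G$. Moreover $\partial X=\partial X'$, and $\cost(X)\le\cost(X')+\gap(Y)+(\kappa+1)\cost(S)$. \qed
\end{proof}

\end{document}
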